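# On Hidden Binning and the Cost of Delay in Wyner–Ziv Coding of Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav and Ziv showed that the finite-state Wyner–Ziv distortion–rate function of an individual sequence is approached by block codes whose construction involves no binning. We ask whether a nearly optimal code can actually be free of binning. We assume finite alphabets, positive rate, positive optimal distortion, and a memoryless side-information channel with an output letter that every input can produce.

Our first theorem answers the question for sequences with memoryless statistics, such as normal sequences. Every code within $\epsilon$ of the optimum is close to a quantize-and-bin code. Its message is essentially a function of a hidden quantizer codeword, and the decoder can recover all but an $O(\epsilon)$ fraction of that codeword. The bins have entropy $I(V;Y)+O(\sqrt\epsilon)$ per letter, where $V$ is the output of an optimal test channel. The constants do not depend on the block length. If the channel matrix has linearly independent rows, then $I(V;Y)>0$, so binning is unavoidable.

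Our second theorem, for channels with linearly independent rows, makes no statistical assumption on the sequence. Finite-state codes with delay $d$ miss its distortion–rate function by at least a constant times $\sqrt{(\log d)/d}$, whatever their number of states. This order cannot be improved in general.

## 1. Introduction

In 1976, Wyner and Ziv [1] determined the limits of lossy compression of a memoryless source with side information at the decoder. Their encoder quantizes the source and then reveals only a bin that contains the chosen codeword. The decoder finds the codeword in the bin with the help of the side information. Later algebraic constructions follow the same plan [2].

Continuing Ziv's work on individual sequences [3], Merhav and Ziv [4] studied Wyner–Ziv (W–Z) coding of an arbitrary sequence by finite-state machines. Their universal code optimizes a message under an entropy constraint and then entropy-codes it. They point out that this approaches the W–Z limit without binning, even for a memoryless source. On the other hand, Özyılkan, Ballé and Erkip [5] observed bins in numerically optimized compressors on which no structure had been imposed.

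This raises the question of whether binning is only a method of construction, or a property that every good code must have. To make the question precise, we say that a code bins if the decoder can recover a description of the source that is substantially finer than the message itself. This is a conditional and approximate form of the common information of Gács and Körner [6].

We prove two theorems, under the assumptions listed in the abstract. The first concerns sequences whose block statistics are nearly memoryless. It extracts, from an arbitrary nearly optimal code, each ingredient of the construction in [1]: the vector quantizer, the bins and their size, the recovery of the codeword, and the letter-by-letter reconstruction. It also shows that nothing finer than this codeword can be recovered. The theorem covers the block codes of [4] and general finite-state codes. The main step is to show that the decoder's estimation rules hardly change when the side information is drawn afresh, so that the encoder can predict them.

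Without side information, good codes are known to imitate an optimal test channel [7], [8]. There the codeword is visible from the outset. Here its existence is the main assertion, and we know of no earlier result of this kind.

The second theorem concerns arbitrary sequences. We do not obtain the full structure for them, but one symptom of binning persists: the message of a nearly optimal code becomes useless when the side information deteriorates slightly. A decoder with short delay cannot be that sensitive. This gives a loss of order at least $\sqrt{(\log d)/d}$ at delay $d$, for every sequence whose optimal distortion is positive.

For memoryless sources, square-root penalties are known for Slepian–Wolf block codes [9] and for W–Z block codes under an excess-distortion criterion [10], [11]. Limited look-ahead was studied in [12]. The new point in the second theorem is that the bound holds sequence by sequence, where no single-letter formula is available.

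Several tools are borrowed. Lemma 1 is the chain rule behind the area theorem [13], and Lemma 2 is a strong data-processing inequality in the manner of [14]. The description of optimal test channels by a supporting hyperplane is also used in [11]. The abrupt loss of extrinsic information is known for good channel codes [15]. Revealing a small random part of the source in order to remove dependence is an idea from [16].

Section 2 gives the model and three lemmas. Sections 3 and 4 contain the two theorems. An achievability argument of a standard kind, needed in Section 4, is placed in the Appendix.

## 2. Notation and Problem Formulation

Capital letters denote random variables, and lower-case letters denote their values. We write $X^N=(X_1,\dots,X_N)$ and $X_S=(X_i)_{i\in S}$, and $Y_{\setminus i}$ is $Y^N$ with $Y_i$ removed. Logarithms are to base 2, and $\|\cdot\|$ is the $\ell_1$ norm. Pinsker's inequality is used in the form $\|\mu-\nu\|^2\le 2D(\mu\|\nu)$.

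The source, side-information and reproduction alphabets $\mathcal X,\mathcal Y,\hat{\mathcal X}$ are finite, and $|\mathcal X|=\alpha$. The side information is the output of a known memoryless channel $W(y|x)$ with no zero column. An input distribution $v$ gives the output distribution $vW$ and the posterior $v(x|y)=v(x)W(y|x)/vW(y)$. The distortion measure $\rho\ge0$ is additive, has maximum $\rho_{\max}$, and is normalized so that $\min_{\hat x}\rho(x,\hat x)=0$ for every $x$.

We use two conditions on the channel.

* **(A1)** There is a letter $y_0$ with $w:=\min_xW(y_0|x)>0$.
* **(A2)** The rows $W(\cdot|x)$ are linearly independent.

Condition (A1) is assumed throughout, and (A2) only where stated. Both hold for binary symmetric, erasure and Z-channels that are neither noiseless nor useless.

**Finite-state codes.** We follow [4]. Given a sequence $\mathbf x=(x_1,x_2,\dots)$, the encoder and decoder start from fixed states and operate by

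$$u_i=f(s_i,x_i),\quad s_{i+1}=g(s_i,x_i),\qquad \hat x_{i-d}=f'(s_i',u_i,y_i),\quad s'_{i+1}=g'(s'_i,u_i,y_i).$$

The binary string $u_i$ belongs to a prefix code, which may consist of the empty word alone. As in [4, footnote 2], this prefix code is selected by a part of the decoder state that is driven only by the bitstream.

Let $\Delta_{M,d}(x^n,R)$ be the least expected per-letter distortion on $x^n$ among pairs with at most $M$ states each, delay at most $d$, and at most $nR$ bits in $u_1,\dots,u_n$. The operational distortion–rate function is

$$\Delta(\mathbf x,R)=\inf_{M,d}\ \limsup_{n\to\infty}\Delta_{M,d}(x^n,R).$$

**Codes for a block.** Let $X^N$ be any random vector, with side information $Y^N$. A *code* consists of a finite-valued message $U$, with $U\to X^N\to Y^N$ a Markov chain, and a reproduction $\hat X^N=h(U,Y^N)$. Its rate is $H(U)/N$ and its distortion is $\bar\rho=E\rho(X^N,\hat X^N)/N$. It has *look-ahead $d$* if each $\hat X_i$ depends only on $U$ and on the letters $Y_j$ with $j\le i+d$.

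The main example of $X^N$ is the *empirical $N$-block* of $x^n$, chosen uniformly among its $\lfloor n/N\rfloor$ consecutive non-overlapping blocks. We call $\mathbf x$ *$P$-normal* if, for every $N$, the distribution of this block tends to $P^N$ as $n\to\infty$.

The W–Z function of $X^N$, viewed as one superletter, is

$$F(r)=\min\{\bar\rho:\ I(X^N;U|Y^N)\le Nr\}.$$

By [1], the minimum is attained with $\alpha^N+1$ values of $U$, and $F$ is convex and non-increasing. Since $F(0)\le\rho_{\max}$ and $F(\log\alpha)=0$, for $R>0$ we have

$$F(r)\ge F(R)+\frac{F(R)}{\log\alpha}(R-r)\quad(r\le R),\qquad F(r)\ge F(R)-\frac{\rho_{\max}}{R}(r-R)\quad(r\ge R).\tag{1}$$

For $N=1$ and $X\sim P$ we write $\Delta_P$ in place of $F$. A $P$-normal sequence has $\Delta(\mathbf x,R)=\Delta_P(R)$ for $R>0$, by [1] and [4, Section 3].

**The amount of binning.** The *binning rate* of a code, at tolerance $\eta$, is

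$$B_\eta(U)=\max\Big\{\tfrac1NH(Q|U):\ Q\text{ is a function of }(X^N,U),\ \ H(Q|U,Y^N)\le N\eta\Big\}.$$

It depends only on the joint distribution of the message, the source and the side information. In the scheme of [1], one may take $Q$ to be the codeword, and $H(Q|U)$ is then the entropy of a bin.

A *random set of density $t$*, denoted $S_t$, contains each index independently with probability $t$ and is independent of all other variables. Conditioning on variables indexed by such a set always includes conditioning on the set.

**Lemma 1.** *For finite-valued $A,A',Z_1,\dots,Z_m$,*

$$\int_0^1\sum_{j=1}^m I(A;Z_j\mid A',Z_{S_t\setminus j})\,dt=I(A;Z^m|A').$$

*Proof.* Give the indices independent uniform labels in $[0,1]$. Apply the chain rule in increasing order of the labels, and average. If $j$ has label $t$, its set of predecessors is distributed as $S_t\setminus j$. $\square$

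**Lemma 2.** *Let $X^N\sim\mu$, and let $\nu=v_1\times\dots\times v_N$ satisfy $D(\mu\|\nu)<\infty$. Then*

$$\sum_iE[-\log v_i(X_i|Y_i)]-H(X^N|Y^N)=D(\mu\|\nu)-D(\mu W^N\|\nu W^N)\ \ge\ wD(\mu\|\nu).$$

*Proof.* The equality is the chain rule for divergence. By (A1), the channel output can be simulated from $(S,X_S)$, where $S=S_{1-w}$. Hence $D(\mu W^N\|\nu W^N)$ is at most the average over $S$ of

$$\sum_{i\in S}E[-\log v_i(X_i)]-H(X_S).$$

For each fixed $S$, we have $H(X_S)\ge\sum_{i\in S}H(X_i|X^{i-1})$. The average is therefore at most $(1-w)D(\mu\|\nu)$. $\square$

The next lemma is the argument of [4, Theorem 1], with the look-ahead recorded.

**Lemma 3.** *Suppose that an $M$-state pair with delay at most $d$ has rate at most $R$ and distortion $\Delta'$ on $x^n$. Let $k=\lfloor n/N\rfloor\ge1$. Then the empirical $N$-block has a code with look-ahead $d$ such that*

$$H(U)\le \frac{nR}{k}+\log M,\qquad \bar\rho\le\frac{n\Delta'}{kN}+\frac{\rho_{\max}d}{N}.$$

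*Proof.* Let $U$ consist of the decoder state at the start of the chosen block and the strings emitted during it. That state involves only earlier side information, so the Markov condition holds. Given the state, the possible sequences of strings satisfy Kraft's inequality, which gives the entropy bound. Use the machine's reproductions for all but the last $d$ letters, and a fixed letter for the rest. $\square$

## 3. Good Codes for Memoryless Statistics Quantize and Bin

Fix a fully supported $P$ and a rate $R>0$ with $\Delta:=\Delta_P(R)>0$. We begin by identifying the alphabet of the hidden quantizer.

By (1), $\Delta_P$ has a supporting line at $R$ of slope $-1/\lambda$, with $0<\lambda<\infty$. Thus $J:=R+\lambda\Delta$ is the minimum of $I(X;U|Y)+\lambda E\rho(X,\hat X)$ over single-letter codes.

A *rule* is a map $\gamma:\mathcal Y\to\hat{\mathcal X}$. For a distribution $\pi$ on $\mathcal X$, let $\Psi(\pi)$ be the value of $H(X|Y)$ when $X\sim\pi$, and put

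$$\rho_\gamma(x)=\sum_yW(y|x)\rho(x,\gamma(y)),\qquad \beta(\pi)=\min_\gamma\langle\pi,\rho_\gamma\rangle .$$

A rule attains this minimum exactly when each $\gamma(y)$ is a *Bayes response to $(\pi,y)$*, that is, a minimizer of $\sum_x\pi(x)W(y|x)\rho(x,\hat x)$.

A test channel is described by its random posterior $\Pi=P_{X|U}(\cdot|U)$, subject to $E\Pi=P$. We have $I(X;U|Y)=\Psi(P)-E\Psi(\Pi)$. Hence $J-\Psi(P)$ is the lower convex envelope of $\lambda\beta-\Psi$ at the interior point $P$. A supporting hyperplane gives a vector $\xi$ such that

$$\Gamma_\gamma(\pi):=\lambda\langle\pi,\rho_\gamma\rangle-\Psi(\pi)-\langle\pi,\xi\rangle\ge0\ \text{ for all }\gamma,\pi,\qquad \Psi(P)+\langle P,\xi\rangle=J.\tag{2}$$

**Lemma 4.** *Each $\Gamma_\gamma$ has a fully supported minimizer $v_\gamma$, and*

$$\Gamma_\gamma(\pi)\ge\Gamma_\gamma(v_\gamma)+wD(\pi\|v_\gamma).$$

*Proof.* For fully supported $v$, Lemma 2 with $N=1$ writes $-\Psi(\pi)$ as a linear function of $\pi$ plus $D(\pi\|v)-D(\pi W\|vW)$. It follows that $wH(\pi)-\Psi(\pi)$ is a linear function plus $(1-w)D(\pi\|v)-D(\pi W\|vW)$. This last expression is nonnegative and vanishes at $v$. So the continuous function $wH-\Psi$ has a supporting hyperplane at every interior point, and it is convex.

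Thus $\Gamma_\gamma$ is a continuous convex function minus $wH$. Move from a boundary point a small fraction $t$ of the way to $P$. The convex part rises by at most $O(t)$, while $H$ rises by order $t\log(1/t)$. A minimizer $v_\gamma$ is therefore interior.

Now use the first representation with $v=v_\gamma$. Both divergences vanish to first order at $v_\gamma$, so the linear part of $\Gamma_\gamma$ is constant. Lemma 2 gives the inequality. $\square$

Call $\gamma$ *active* if $\Gamma_\gamma(v_\gamma)=0$. By (2), an active rule attains $\beta(v_\gamma)$. Define the finite set and the polytope

$$\mathcal V=\{v_\gamma:\gamma\text{ active}\},\qquad \mathcal Q=\Big\{\text{distributions }q\text{ on }\mathcal V:\ \sum_vq(v)v=P,\ \ \sum_vq(v)\beta(v)=\Delta\Big\}.$$

Each $q\in\mathcal Q$ defines a triple $(V,X,Y)$ with distribution $q(v)v(x)W(y|x)$. We denote its mutual informations by $I_q$. By (2), $I_q(X;V|Y)=R$, so $q$ describes an optimal test channel.

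Conversely, for an optimal single-letter code the mean of $\Gamma$ is zero. By Lemma 4, the distribution of its posterior belongs to $\mathcal Q$. In particular, $\mathcal Q$ is nonempty.

**Theorem 1.** *Assume (A1), and let $P,R,\Delta$ be as above. There is a constant $C=C(P,W,\rho,R)$ with the following property. Let $0<\epsilon\le1/2$ and $\epsilon'=\epsilon\log(1/\epsilon)$. Let $N$ be arbitrary, let $X^N$ have average marginal $\bar P$, and let $(U,h)$ be a code such that*

$$\tfrac1ND(P_{X^N}\|P^N)\le\epsilon,\qquad\|\bar P-P\|\le\epsilon,\qquad\tfrac1NH(U)\le R+\epsilon,\qquad\bar\rho\le\Delta+\epsilon.\tag{3}$$

*Then there are $q\in\mathcal Q$ and a function $V^N\in\mathcal V^N$ of $(X^N,U)$ such that the following hold.*

*(a) Quantization:*
$$\tfrac1NE\,D(P_{X^N|V^N}\,\|\,V_1\times\dots\times V_N)\le C\epsilon',\qquad\big|\tfrac1NH(V^N)-I_q(X;V)\big|\le C\sqrt\epsilon .$$

*(b) Binning:*
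$$\tfrac1NH(U|V^N)\le C\epsilon',\qquad\big|\tfrac1NH(V^N|U)-I_q(V;Y)\big|\le C\sqrt\epsilon .$$

*(c) Decoding: some function $\hat V^N$ of $(U,Y^N)$ satisfies $\frac1N\sum_i\Pr\{\hat V_i\ne V_i\}\le C\epsilon$, and $H(V^N|U,Y^N)\le CN\epsilon'$. The expected fraction of positions at which $\hat X_i$ is not a Bayes response to $(V_i,Y_i)$ is at most $C\epsilon$.*

*(d) Maximality: every function $Q$ of $(X^N,U)$ satisfies*
$$H(Q|V^N)\le \frac1wH(Q|U,Y^N)+CN\epsilon'.$$

If the encoder is deterministic, $V^N$ is a function of the source block alone, so it is a vector quantizer in the usual sense.

For the empirical $N$-block of a $P$-normal sequence, the first two conditions in (3) hold for all large $n$. The block codes of [4] minimize $\bar\rho$ subject to $H(U)\le NR$. By the direct theorem of [1], they satisfy (3) for any given $\epsilon$ once $N$, and then $n$, is large. By Lemma 3, so does the code induced by any fixed finite-state pair whose rate and distortion exceed $(R,\Delta)$ by at most $\epsilon/2$.

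**Corollary 1.** *In the setting of Theorem 1, there is $C_1=C_1(P,W,\rho,R)$ such that, for every $\eta\ge C_1\epsilon'$,*

$$I_q(V;Y)-C_1\sqrt\epsilon\ \le\ B_\eta(U)\ \le\ I_q(V;Y)+C_1\sqrt\epsilon+\eta/w .$$

*If (A2) also holds, then $\min_{q\in\mathcal Q}I_q(V;Y)>0$.*

For the lower bound, take $Q=V^N$ and use (b) and (c). For the upper bound, use $H(Q|U)\le H(V^N|U)+H(Q|V^N)$ with (b) and (d). Finally, $I_q(V;Y)=0$ would give $vW=PW$ on the support of $q$. Under (A2) this forces $v=P$, and hence $R=0$. Compactness of $\mathcal Q$ completes the argument.

*Proof of Theorem 1.* All constants in $O(\cdot)$ depend only on $P,W,\rho,R$.

*Step 1: the slack in the converse theorem.* Let $\Pi_i$ be the conditional distribution of $X_i$ given $(U,Y_{\setminus i})$. Let $G_i$ be the rule that the decoder applies to $Y_i$:

$$G_i(y)=h_i(U,Y_1,\dots,Y_{i-1},y,Y_{i+1},\dots,Y_N).$$

Both are functions of $(U,Y_{\setminus i})$, which is independent of $Y_i$ given $X_i$. Hence

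$$H(X_i|U,Y^N)=E\Psi(\Pi_i),\qquad E\rho(X_i,\hat X_i)=E\langle\Pi_i,\rho_{G_i}\rangle,\qquad \sum_iE\Pi_i=N\bar P.$$

Put $T=\sum_iH(X_i|U,Y^N)-H(X^N|U,Y^N)\ge0$. From $H(U)=H(U|X^N)+I(U;Y^N)+I(X^N;U|Y^N)$ we obtain

$$H(U)+\lambda N\bar\rho=\Big[H(X^N|Y^N)+N\langle\bar P,\xi\rangle\Big]+H(U|X^N)+I(U;Y^N)+T+\sum_iE\,\Gamma_{G_i}(\Pi_i).$$

The equality in Lemma 2, with $\nu=P^N$, and (3) give $H(X^N|Y^N)\ge N\Psi(P)-O(N\epsilon)$. So the bracket is at least $NJ-O(N\epsilon)$. The left side is at most $NJ+O(N\epsilon)$, and the other four terms are nonnegative. Therefore

$$H(U|X^N)+I(U;Y^N)+T+\sum_iE\,\Gamma_{G_i}(\Pi_i)=O(N\epsilon).\tag{4}$$

The same comparison, with the separate upper bounds in (3), gives

$$H(U)=NR+O(N\epsilon),\qquad\bar\rho=\Delta+O(\epsilon).\tag{5}$$

Set $\hat V_i=v_{G_i}$ when $G_i$ is active, and let $\hat V_i$ be a fixed element of $\mathcal V$ otherwise. There are finitely many rules, and $D(\cdot\|v)$ is bounded for $v\in\mathcal V$. Lemma 4 and (4) thus yield

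$$\sum_i\Pr\{G_i\text{ is not active}\}=O(N\epsilon),\qquad\sum_iE\,D(\Pi_i\|\hat V_i)=O(N\epsilon).\tag{6}$$

*Step 2: the encoder can predict $\hat V^N$.* Lemma 1, with $A=Z^N=X^N$ and $A'=(U,Y^N)$, gives

$$T=\int_0^1\sum_iI(X_i;X_{S_t\setminus i}\mid U,Y^N)\,dt .$$

The integrand is nonnegative and non-decreasing in $t$, so its value at $t=1/2$ is at most $2T$.

Let $S=S_{1/2}$, and let $\Pi_i^S$ be the conditional distribution of $X_i$ given $(U,Y_{\setminus i},X_{S\setminus i})$. By the chain rule, Lemma 2 and Pinsker's inequality,

$$I(X_i;X_{S\setminus i}\mid U,Y^N)=E\big[D(\Pi_i^S\|\Pi_i)-D(\Pi^S_iW\|\Pi_iW)\big]\ge\frac w2\,E\|\Pi_i^S-\Pi_i\|^2 .$$

Consequently,

$$\sum_iE\|\Pi_i^S-\Pi_i\|^2\le4T/w.\tag{7}$$

Let $Y'$ be a second channel output for the same $X^N$, independent of $(U,Y^N)$ given $X^N$. Let $Y''$ agree with $Y'$ on $S$ and with $Y^N$ elsewhere. We use primes for quantities computed from $Y'$ or $Y''$ in place of $Y^N$.

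The three outputs have the same joint distribution with $(U,X^N,S)$. Moreover, $\Pi_i^S$ does not depend on $Y_S$, because the inputs $X_{S\setminus i}$ are given and $Y_i$ is not used. So $\Pi_i^S$ takes the same value on $Y^N$ and on $Y''$. Applying (7) to both gives

$$\sum_iE\|\Pi_i-\Pi_i''\|^2\le16T/w.$$

The outputs $Y'$ and $Y''$ differ by a fresh draw on the complement of $S$, which also has density $1/2$. The same bound therefore holds for $\Pi_i'-\Pi_i''$. Hence $\sum_iE\|\Pi_i-\Pi'_i\|^2\le64T/w$.

Together with (4), (6) and Pinsker's inequality, this gives $\sum_iE\|\hat V_i-\hat V_i'\|^2=O(N\epsilon)$. Since $\mathcal V$ is a fixed finite set,

$$\sum_i\Pr\{\hat V_i\neq\hat V_i'\}=O(N\epsilon).$$

Define $V_i$ to be a most likely value of $\hat V_i$ given $(X^N,U)$. Under this conditioning, $\hat V_i$ and $\hat V'_i$ are independent and have a common distribution $p$. Since $1-\max_vp(v)\le1-\sum_vp(v)^2$, we get

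$$\sum_i\Pr\{\hat V_i\ne V_i\}=O(N\epsilon).\tag{8}$$

Fano's inequality for each letter, and concavity of the binary entropy, give $H(V^N|U,Y^N)=O(N\epsilon')$. If $G_i$ is active and $\hat V_i=V_i$, then $\hat X_i=G_i(Y_i)$ is a Bayes response to $(V_i,Y_i)$. This proves (c).

*Step 3: the cells of the quantizer.* Lemma 2, applied given $(U,Y_{\setminus i})$, shows that

$$E[-\log\hat V_i(X_i|Y_i)]\le H(X_i|U,Y^N)+E\,D(\Pi_i\|\hat V_i).$$

For $v\in\mathcal V$, the quantity $\log v(x|y)$ is bounded on the pairs with $W(y|x)>0$. By (8), we may replace $\hat V_i$ by $V_i$ on the left at a total cost of $O(N\epsilon)$. Using (4) and (6),

$$\sum_iE[-\log V_i(X_i|Y_i)]\le H(X^N|U,Y^N)+O(N\epsilon).\tag{9}$$

For a variable $A$ that determines $V^N$, write $K(A)=E\,D(P_{X^N|A}\|V_1\times\dots\times V_N)$. Let $Q$ be a function of $(X^N,U)$, and take $A=(U,V^N,Q)$. Then $A\to X^N\to Y^N$ is a Markov chain. Lemma 2, applied given $A$, and (9) yield

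$$wK(A)\le H(X^N|U,Y^N)-H(X^N|A,Y^N)+O(N\epsilon)\le H(Q|U,Y^N)+O(N\epsilon').\tag{10}$$

We also have

$$K(A)=K(V^N)+I(X^N;U,Q|V^N),\qquad H(U,Q|V^N)\le I(X^N;U,Q|V^N)+H(U|X^N).$$

With (4) and (10), these give

$$K(V^N)+H(U,Q|V^N)\le \frac1wH(Q|U,Y^N)+O(N\epsilon').$$

This proves (d). Taking $Q$ constant proves the first statements of (a) and (b).

*Step 4: the size of the bins.* Let $\hat q$ be the average of the distributions of $\hat V_1,\dots,\hat V_N$. By (6),

$$\frac1N\sum_iE\|\Pi_i-\hat V_i\|=O(\sqrt\epsilon).\tag{11}$$

When $G_i$ is active, $\beta(\hat V_i)=\langle\hat V_i,\rho_{G_i}\rangle$. So (3), (5), (6) and (11) show that $\hat q$ satisfies the equations defining $\mathcal Q$ up to $O(\sqrt\epsilon)$.

Hoffman's theorem [17] states that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant, depending on the system, times the largest violation. Hence some $q\in\mathcal Q$ has $\|q-\hat q\|=O(\sqrt\epsilon)$.

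Next, write

$$I(U,V^N;Y^N)=\sum_iE\log\frac{V_iW(Y_i)}{PW(Y_i)}+E\,D\Big(P_{Y^N|U,V^N}\Big\|\prod_iV_iW\Big)-D\big(P_{Y^N}\|(PW)^N\big).$$

By data processing, (10) and (3), both divergence terms are $O(N\epsilon')$. In the sum, replace $V_i$ by $\hat V_i$ using (8). Given $(U,Y_{\setminus i})$, the letter $Y_i$ has distribution $\Pi_iW$. By (11), the sum is therefore

$$N\sum_v\hat q(v)D(vW\|PW)+O(N\sqrt\epsilon)=NI_q(V;Y)+O(N\sqrt\epsilon).$$

The second statement of (b) now follows from (4), (c) and the identity

$$H(V^N|U)=I(U,V^N;Y^N)-I(U;Y^N)+H(V^N|U,Y^N).$$

Finally, $H(V^N)=H(U)+H(V^N|U)-H(U|V^N)$ and $I_q(X;V)=R+I_q(V;Y)$. With (5), this gives the second statement of (a). $\square$

**Discussion.**

1. An ordinary quantizer has a negligible binning rate. Suppose that, given $U$, the source is within mean divergence $N\eta$ of a product distribution. Applying Lemma 2 given $(U,Q)$, as in Step 3, gives $B_\eta(U)\le2\eta/w$. The positive rate in Corollary 1 thus separates good W–Z codes from such quantizers.

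2. Take $P$ uniform on $\{0,1\}$, Hamming distortion, and a binary symmetric channel with crossover probability $p\in(0,1/2)$. Let $\Delta$ lie below the point at which time-sharing begins in [1]. By symmetry $\xi$ can be taken constant, and then only the two constant rules are active. So $V_i$ is a bit, and (c) says that the reproduction itself equals $V^N$ outside an $O(\epsilon)$ fraction of positions. The binning rate is asymptotically $1-h_2\big(p(1-\Delta)+\Delta(1-p)\big)$, where $h_2$ is the binary entropy.

3. The order $\epsilon$ in the last statement of (c) is best possible. In the preceding example, let the decoder of a good code output $Y_i$ at a fraction $\epsilon$ of the positions. This adds at most $\epsilon$ to the distortion. Each such output differs from any function of $(X^N,U)$ with probability at least $p$.

## 4. Arbitrary Sequences and the Cost of Delay

The proof of Theorem 1 uses the single-letter formula, and we do not know an analogue for general sequences with memory. In this section we use only the convexity bounds (1), which hold for every source.

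**Theorem 2.** *Assume (A1) and (A2), and let $R,\Delta_0>0$. There is $c=c(W,\rho,R,\Delta_0)>0$ such that every sequence $\mathbf x$ with $\Delta(\mathbf x,R)\ge\Delta_0$ satisfies*

$$\limsup_{n\to\infty}\Delta_{M,d}(x^n,R)\ \ge\ \Delta(\mathbf x,R)+c\sqrt{\frac{\log d}{d}}\qquad\text{for all }M\ge1,\ d\ge2 .$$

In particular, under these hypotheses no finite $M$ and $d$ attain the infimum defining $\Delta(\mathbf x,R)$. In the regime of [4], where the delay is at most proportional to $\log M$, the gap is at least of order $\sqrt{\log\log M/\log M}$.

We first prove a version for a single block.

**Proposition 1.** *Assume (A1) and (A2), and let $R_0,\Delta_0>0$. There are $c>0$ and $d_0$, depending only on $W,\rho,R_0,\Delta_0$, with the following property. Let $d\ge d_0$ divide $N$, let $X^N$ be arbitrary, and let $R\ge R_0$ satisfy $F(R)\ge\Delta_0$. Then every code with rate at most $R$ and look-ahead $d$ has*

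$$\bar\rho\ge F(R)+c\sqrt{(\log d)/d}.$$

*Proof.* Constants in $O(\cdot)$ now depend only on $W,\rho,R_0,\Delta_0$. Put $\epsilon=\bar\rho-F(R)\ge0$ and $\sigma=\Delta_0/\log\alpha$. We may assume that $\epsilon\le d^{-1/3}$. Since $I(X^N;U|Y^N)\le NR-I(U;Y^N)$, the first bound in (1) gives

$$I(U;Y^N)\le N\epsilon/\sigma,\qquad F(0)\ge\bar\rho+\sigma R_0-\epsilon.\tag{12}$$

Divide the positions into consecutive segments $\mathcal I_1,\dots,\mathcal I_{N/d}$ of length $d$. Let $W_t$ be the channel that applies $W$ and then overwrites the output by $y_0$ with probability $t$. Let $E_{k,t}$ denote expectation when $W_t$ is used on $\mathcal I_k$ and $W$ is used elsewhere. Keeping the code unchanged, define

$$\bar\rho(t)=\frac1N\sum_k\sum_{j\in\mathcal I_k}E_{k,t}\,\rho(X_j,\hat X_j),\qquad\delta=\sqrt{\frac{w\ln d}{4d}}.$$

We bound $\bar\rho(t)$ from below for some $t\le\delta$, and from above for every $t\le\delta$.

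*Step 1: for some $t\le\delta$,*

$$\bar\rho(t)\ge F(0)-O\big(\sqrt{\epsilon/\delta}\big).\tag{13}$$

Let $A_k$ be the unperturbed side information on $\mathcal I_1,\dots,\mathcal I_{k-1}$ and on $\mathcal I_{k+1}$, the last segment being empty if $k=N/d$. By the chain rule,

$$\sum_kI(U;Y_{\mathcal I_k}|A_k)\le\sum_kI(U;Y_{\mathcal I_k},Y_{\mathcal I_{k+1}}\mid Y_{\mathcal I_1},\dots,Y_{\mathcal I_{k-1}})\le2I(U;Y^N).$$

For $j\in\mathcal I_k$, let $Z_j=(A_k,S,Y_{S\setminus j})$, where $S\subseteq\mathcal I_k$ has density $1-t$. By Lemma 1 and (12), some $t\in[0,\delta]$ satisfies

$$\frac1N\sum_jI(U;Y_j|Z_j)\le\frac{2\epsilon}{\sigma\delta}.$$

Let $\pi_j$ and $\pi'_j$ be the conditional distributions of $X_j$ given $(U,Z_j)$ and given $Z_j$, respectively. Then $I(U;Y_j|Z_j)=E\,D(\pi_jW\|\pi_j'W)$. By (A2), $\|\pi_j-\pi_j'\|$ is at most a constant times $\|\pi_jW-\pi_j'W\|$. Pinsker's inequality now gives

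$$\frac1N\sum_jE\|\pi_j-\pi'_j\|=O\big(\sqrt{\epsilon/\delta}\big).$$

Realize $W_t$ by overwriting the letters of $\mathcal I_k$ that lie outside $S$. Because the look-ahead is $d$, the resulting $\hat X_j$ is a function of $(U,Z_j,Y_j)$. Its expected distortion is thus at least

$$E\beta(\pi_j)\ge E\beta(\pi'_j)-\rho_{\max}E\|\pi_j-\pi'_j\|.$$

The number $E\beta(\pi_j')$ is the distortion of an estimator that uses only $Y^N$ and independent randomness. The average of these numbers is therefore at least $F(0)$, and (13) follows.

*Step 2: for every $t\le\delta$,*

$$\bar\rho(t)\le\bar\rho+O\big(d^{-1/24}(\log d)^{1/4}\big).\tag{14}$$

We compare the decoder with a better-informed estimator. Put $\tau=d^{-1/3}$, and take $d$ so large that $\delta/w\le\tau\le1/2$. Let $\Theta_k$ record, for each $x\in\mathcal X$, the number of $j\in\mathcal I_k$ with $(X_j,Y_j)=(x,y_0)$. Then $H(\Theta_k)\le\alpha\log(d+1)$.

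Let $S\subseteq\{1,\dots,N\}$ now have density $\theta$, and put $\Omega=(U,Y^N,S,X_S)$. Apply Lemma 1 to $I(\Theta_k;X^N|U,Y^N)$, keep only the terms with $j\in\mathcal I_k$, and sum over $k$. Since $\Omega$ determines $X_j$ when $j\in S$, we find $\theta\in[\tau,2\tau]$ such that

$$\frac1N\sum_k\sum_{j\in\mathcal I_k}I(\Theta_k;X_j|\Omega)\le\frac{\alpha\log(d+1)}{d\tau}.\tag{15}$$

For $j\in\mathcal I_k$, define under the unperturbed distribution

$$e_j=\min_{\hat x}E[\rho(X_j,\hat x)\mid\Omega,\Theta_k],\qquad r_j=E[\rho(X_j,\hat X_j)\mid\Omega,\Theta_k]-e_j .$$

Since $\hat X_j$ is a function of $\Omega$, we have $0\le r_j\le\rho_{\max}$.

The triple $(U,S,X_S)$ is an admissible message, and

$$I(X^N;U,S,X_S|Y^N)\le N(R+2\tau\log\alpha).$$

By (1), estimation from $\Omega$ therefore has average distortion at least $F(R)-O(\tau)$. By (15) and Pinsker's inequality, revealing $\Theta_k$ as well lowers this by at most $O(\sqrt{(\log d)/(d\tau)})$. Since $\bar\rho\le F(R)+d^{-1/3}$, we conclude that

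$$\frac1N\sum_jEr_j=O\big(d^{-1/3}\sqrt{\log d}\big).\tag{16}$$

By (A1), the perturbed distribution has the likelihood ratio

$$\Lambda_k=\prod_{j\in\mathcal I_k}\frac{W_t(Y_j|X_j)}{W(Y_j|X_j)}$$

with respect to the unperturbed one. Every factor with $Y_j\ne y_0$ equals $1-t$, so $\Lambda_k$ is a function of $\Theta_k$. Hence

$$E_{k,t}\,\rho(X_j,\hat X_j)=E[\Lambda_kr_j]+E[\Lambda_ke_j].\tag{17}$$

Given $X^N$, the factors are independent and have second moments $1+t^2(1/W(y_0|X_j)-1)$. Thus $E\Lambda_k^2\le e^{d\delta^2/w}=d^{1/4}$. By the Cauchy–Schwarz inequality,

$$E[\Lambda_kr_j]\le d^{1/8}\sqrt{\rho_{\max}Er_j}.$$

By (16) and concavity, these terms average to $O(d^{-1/24}(\log d)^{1/4})$.

It remains to bound $E[\Lambda_ke_j]$. Since $\Lambda_k$ is a function of $\Theta_k$, this term is at most the expected distortion, under $E_{k,t}$, of any randomized estimator based on $\Omega$. We choose one that undoes the perturbation.

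Because $\theta w\ge t$, the matrix

$$W'=\frac{W-(1-\theta)W_t}{\theta}$$

is nonnegative, and its rows sum to one. For each $i\in S\cap\mathcal I_k$, replace the observed letter by a fresh sample from $W'(\cdot|X_i)$. The modified side information has the original joint distribution with $(U,X^N)$. Applying the original decoder to it gives

$$E[\Lambda_ke_j]\le E\rho(X_j,\hat X_j).$$

Substitution in (17) proves (14).

For large $d$, the bounds (12), (13) and (14) give $\sigma R_0/2\le O(\sqrt{\epsilon/\delta})$. So $\epsilon$ is at least a positive constant times $\delta$. $\square$

*Proof of Theorem 2.* Take $c,d_0$ from Proposition 1, with $R$ in place of $R_0$ and $\Delta_0/2$ in place of $\Delta_0$. Fix $M$ and $d\ge d_0$, and let $N$ be a multiple of $d$. Let $F_n$ be the function $F$ of the empirical $N$-block of $x^n$. The Appendix shows that

$$\Delta(\mathbf x,R)\le\limsup_{n\to\infty}F_n(R).\tag{18}$$

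Apply Lemma 3 to a pair attaining $\Delta_{M,d}(x^n,R)$. For large $n$, the resulting code has rate at most $R_N=R+(1+\log M)/N$. By (1),

$$F_n(R_N)\ge F_n(R)-\frac{\rho_{\max}(1+\log M)}{NR}.$$

Pass to a subsequence attaining the limit superior in (18). For large $N$, eventually $F_n(R_N)\ge\Delta_0/2$ along this subsequence. Proposition 1 then gives

$$\limsup_{n\to\infty}\Delta_{M,d}(x^n,R)+\frac{\rho_{\max}d}{N}\ \ge\ \Delta(\mathbf x,R)-\frac{\rho_{\max}(1+\log M)}{NR}+c\sqrt{\frac{\log d}{d}}.$$

Let $N\to\infty$. For $2\le d<d_0$, use $\Delta_{M,d}\ge\Delta_{M,d_0}$ and reduce $c$. $\square$

**Discussion.**

1. The order in Theorem 2 cannot be improved in general. For a $P$-normal sequence, with $P$ and $R$ as in Section 3, the usual binning scheme has gap $O(\sqrt{(\log d)/d})$ with $2^{O(d)}$ states. This is verified in the Appendix. Other sequences may have larger gaps.

2. Condition (A2) cannot be omitted. With constant side information, Hamming distortion and a normal binary sequence, block codes of length $d$ have gap $O((\log d)/d)$ [18].

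3. With $d=N$, Step 1 of Proposition 1 places no restriction on the decoder and works for any $\delta\in(0,1]$. Its choice of $t$ does not depend on the decoder, and $W_\delta$ is a degraded version of $W_t$. Suppose, then, that a code is within $\epsilon$ of $F(R)$ and that a fraction $\delta\gg\epsilon$ of the side information is overwritten at random. No decoder can use the message to get appreciably below the zero-rate distortion $F(0)$. In this limited sense, the message acts as a bin index for sources with memory as well.

## Appendix

### Achievability by Finite-State Codes

We use the discrete Poisson matching lemma [19]. Attach independent unit exponential variables $Z_z$ to the points of a finite set. For a distribution $p$, let $z_p$ minimize $Z_z/p(z)$. Then $z_p\sim p$, and for any distribution $p'$,

$$\Pr\{z_{p'}\ne z\mid z_p=z\}\le p(z)/p'(z).$$

**The block code.** Fix a distribution $\mu$ on $\mathcal X^N$, a test channel with $\kappa(u|a)\ge\zeta>0$, and a reproduction function $h$. Let $\kappa'(u|b)$ be the conditional distribution of $U$ given $Y^N=b$, taken to be uniform if $b$ has probability zero. Then $\kappa'\ge\zeta$ as well. Define

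$$\iota(a)=\sum_bW^N(b|a)\,D\big(\kappa(\cdot|a)\,\|\,\kappa'(\cdot|b)\big).$$

This function is nonnegative and bounded, and its mean under $\mu$ is $I(X^N;U|Y^N)$.

To encode $m$ superletters $a^m$, put

$$L=\Big\lceil\sum_i\iota(a_i)+C_\zeta\sqrt{m\log m}\Big\rceil .$$

For each possible $L$, use exponential variables indexed by the pairs $(u^m,k)$ with $k\in\{0,1\}^L$. The encoder selects the point associated with $\kappa^m(\cdot|a^m)$ times the uniform distribution. It sends $L$ in $O(\log m)$ bits, followed by $k$. The decoder observes $b^m$ and selects the point associated with $(\kappa')^m(\cdot|b^m)$ times the point mass at $k$. It then applies $h$ to each superletter.

Given $(u^m,k,b^m)$, the selections disagree with probability at most

$$2^{-L}\prod_i\frac{\kappa(u_i|a_i)}{\kappa'(u_i|b_i)}.$$

For fixed $a^m$, the logarithms of the factors are independent, have means $\iota(a_i)$, and are bounded in absolute value by $\log(1/\zeta)$. By Hoeffding's inequality, a suitable $C_\zeta$ makes the probability of disagreement at most $2/m$. For every input block, the expected distortion per letter thus exceeds that of the test channel by at most $2\rho_{\max}/m$.

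The lengths do not depend on the exponential variables. We may therefore fix these variables so that the total distortion on the complete blocks of $x^n$ is at most its mean. The result is a deterministic block code. By buffering the source, the side information and the reproduction, it is implemented with delay $Nm$ and $2^{O(Nm)}$ states. The last incomplete block contributes $o(1)$ to the distortion as $n\to\infty$.

**Proof of (18).** Fix $0<R'<R$ and $\eta>0$. For each $n$, let $\mu$ be the distribution of the empirical $N$-block. Choose a test channel with $\alpha^N+1$ outputs that attains $F_n(R')$, and mix it with a small multiple of the uniform channel.

By uniform continuity, the mixing weight, and hence $\zeta$, can be chosen independently of $n$ so that the rate rises by at most $(R-R')/2$ and the distortion by at most $\eta$. For large fixed $m$, the block code then has rate at most $R$ on $x^n$. Therefore

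$$\Delta(\mathbf x,R)\le\limsup_{n\to\infty}F_n(R')+\eta+2\rho_{\max}/m .$$

Let $m\to\infty$ and $\eta\to0$. Then let $R'\uparrow R$, using the second bound in (1). $\square$

**Normal sequences.** Let $\mathbf x$ be $P$-normal, with $P$ and $R$ as in Section 3, and let $q\in\mathcal Q$. Take $N=1$, $\mu=P$, and $\kappa(v|x)=q(v)v(x)/P(x)$ on the support of $q$. These probabilities are positive by Lemma 4.

In each block of length $d$, encode only the first $m=\lfloor d-C'\sqrt{d\log d}\rfloor$ letters, and reproduce the rest by a fixed letter. As $n\to\infty$, the average length per block is at most $mR+O(\sqrt{d\log d})$. This is below $dR$ for a suitable $C'$ and all large $d$. The limiting distortion is at most $\Delta_P(R)+O(\sqrt{(\log d)/d})$, as stated in Section 4.

## References

[1] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, 1976.

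[2] R. Zamir, S. Shamai and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[3] J. Ziv, "Distortion-rate theory for individual sequences," *IEEE Trans. Inform. Theory*, vol. 26, 1980.

[4] N. Merhav and J. Ziv, "On the Wyner–Ziv problem for individual sequences," *IEEE Trans. Inform. Theory*, vol. 52, 2006; arXiv:cs/0505010.

[5] E. Özyılkan, J. Ballé and E. Erkip, "Neural distributed compressor discovers binning," arXiv:2310.16961.

[6] P. Gács and J. Körner, "Common information is far less than mutual information," *Problems of Control and Information Theory*, vol. 2, 1973.

[7] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[8] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," *Proc. IEEE Information Theory Workshop*, 2013.

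[9] D.-k. He, L. A. Lastras-Montaño, E.-h. Yang, A. Jagmohan and J. Chen, "On the redundancy of Slepian–Wolf coding," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[10] S. Watanabe, S. Kuzuoka and V. Y. F. Tan, "Non-asymptotic and second-order achievability bounds for coding with side-information," arXiv:1301.6467.

[11] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998.

[12] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[13] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: model and erasure channel properties," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[14] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Annals of Probability*, vol. 4, 1976.

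[15] M. Peleg, A. Sanderovich and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *European Trans. Telecommunications*, vol. 18, 2007.

[16] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, vol. 19, 2008.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, 1952.

[18] Z. Zhang, E.-h. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: known statistics," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[19] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inform. Theory*, vol. 67, 2021.
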